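# THRESHOLDS FOR THE STRENGTH OF PIECEWISE LINEAR FUNCTIONS ON RANDOM CORNER POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a group problem of large prime order $D$ with $k$ uniformly random columns, a random right-hand side and costs of comparable size, where $k\log k=o(\log D)$. Apply all subadditive functions with at most $D^\alpha$ linear pieces to all multiples of the row. For $0<\alpha<1/2$ the resulting bound is, with high probability, asymptotic to that of Gomory's mixed integer cuts. For $1-1/m<\alpha<1-1/(m+1)$ and $m\le k$ it is asymptotic to that of the $m$-row intersection cuts. We also find the thresholds for functions of several variables. For a random mixed integer row whose continuous variables have large cost, we show that there is a single threshold.

## INTRODUCTION

**A.** A subadditive function on the unit interval yields a valid inequality for any integer program. Gomory and Johnson [1] built such functions from tables for small groups, so that a function with few linear pieces could be used on a problem whose own group is far too large to handle. How much is lost by keeping the function simple? In particular, how many pieces are needed to improve on Gomory's mixed integer cut [2], which has two? We answer these questions for random problems whose group is large compared with the number of columns.

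Suppose the optimal basis of a pure integer program has prime determinant $D$. Its corner relaxation [3] can be written as

$$(1)\qquad z^*=\min c\cdot x,\qquad \sum_{j=1}^k u_jx_j=u_0+y,\qquad x\ge0,\quad x,y\text{ integer},$$

with every $u_j$ in $G_D=\{0,1/D,\dots,(D-1)/D\}$. Modulo 1, each integer combination of tableau rows is a multiple of this one row.

A *$d$-row function* is a subadditive function $\pi:\mathbb R^d\to[0,\infty)$ which is periodic modulo $\mathbb Z^d$ and has $\pi(0)=0$. It has *at most $N$ pieces* if it is affine on each of at most $N$ convex sets whose integer translates cover $\mathbb R^d$. For every multiplier $\lambda\in\mathbb Z^d$ it gives the cut

$$(2)\qquad \sum_j\pi(\lambda u_j)\,x_j\ge\pi(\lambda u_0).$$

Let $z(d,N)$ be the minimum of $c\cdot x$ over the real $x\ge 0$ that satisfy (2) for all $d$-row functions with at most $N$ pieces and all $\lambda$. The two interpolation methods in Section III of [1], applied to a group of order $n$, give one-row functions with at most $2n$ pieces.

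There is a second standard source of cuts. Choose $m$ integer linear forms in $(x,y)$, require only these forms to be integer, and take the convex hull. Its nontrivial faces are the $m$-row intersection cuts [4, 5]. Let $z_m$ be the bound given by all such cuts together, that is, by the $m$-dimensional lattice closure of [6]. Then

$$z_1\le z_2\le\dots\le z_k=z^*,$$

and $z_1$ is the bound given by the mixed integer cuts from all multiples of the row. Our main result identifies the two hierarchies.

**Main Theorem.** *Let $k\ge2$, $1\le d\le m\le k$ and $0<\epsilon\le1/10$, and fix costs with $\epsilon\le c_j\le1$. Put $K=(k/\epsilon)^{70dk}$. Let $D\ge K$ be prime, and let $u_0,\dots,u_k$ be independent and uniform in $G_D$. Each of the following holds with probability at least $1-\epsilon$.*

*(a) If $N\le D^{1-d/(m+1)}/K$, then $z(d,N)\le(1+\epsilon)z_m$.*

*(b) If $N\ge KD^{1-d/m}$, then $z(d,N)\ge(1-\epsilon)z_m$, and continuous functions suffice for this.*

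For fixed $d$ and $\epsilon$, the factor $K$ is $D^{o(1)}$ whenever $k\log k=o(\log D)$. For fixed $k$ it is a constant, and for one-row functions we obtain the following table.

| Number of pieces | Asymptotic value of $z(1,N)$ |
|---|---|
| $2\le N\ll D^{1/2}$ | $z_1$, mixed integer cuts |
| $D^{1/2}\ll N\ll D^{2/3}$ | $z_2$, two-row intersection cuts |
| $D^{1-1/m}\ll N\ll D^{1-1/(m+1)}$ | $z_m$ |
| $D^{1-1/k}\ll N$ | $z^*$, the integer optimum |

Here $\ll$ means that the ratio tends to zero. Thus, on a typical problem of this kind, all functions with $o(\sqrt D)$ pieces together do not improve on the mixed integer cuts by even one percent. The functions may be chosen after the data are seen, and their breakpoints and slopes are unrestricted.

We prove three further results.

* For fixed $k$, each step in the table is a real gain with probability bounded away from zero (Theorem IV.1).
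* With unit costs and $N$ as in (a), $t$ rounds of cuts typically close only a fraction $O(m^2t/k)$ of the gap, when the slacks of earlier cuts are treated as continuous (Theorem IV.3).
* For a random real row whose continuous variables have large cost, the steps merge into one. Below a single threshold, located within a factor $K$, one-row functions gain at most a factor $1+\epsilon$ over the mixed integer cuts. Above it they give the optimum (Theorem V.1).

We make no claim for structured data or for composite $D$. Some restriction on $k$ is necessary, since the conclusion of the first line of the table fails when $k\log k$ is about $\log D$ (Section IV.B).

**B. Earlier Work and Plan of the Paper**

Mixed integer cuts from multiples of a row were studied in [7]. The experiments of Fischetti and Saturni [8] and of Dash and Günlük [9] found that other group cuts often add little to mixed integer cuts. Basu, Conforti, Di Summa and Zambelli [10] proved the mixed integer function optimal for a volume criterion on the master problem. Families of intersection cuts have been compared with each other on average [11] and in the worst case [12]. When the number of pieces is unrestricted, two-slope functions give every nontrivial face of a cyclic master polyhedron [13]. We know of no earlier result that determines the attainable bound in terms of the number of pieces.

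Section I fixes notation and proves three lemmas. It views a random congruence as a lattice at the scale $D^{1/k}$, as is done in [14]. Section II proves (a). The main step shows that a single linear piece forces the cut to come from a disjunction. Section III proves (b) by restricting an $m$-row function to a small subtorus. Restricting a two-row function to a line is an idea of Dey and Richard [15], and what matters here is the size of the subtorus. Section IV measures the gains, and Section V treats the mixed problem.

Besides Minkowski's two theorems, we use one result from each of [16], [17] and [18]. Each is stated where it is needed.

## I. Cuts and Disjunctions

### I.A. The Cuts of a Function

We write $\|t\|$ for the distance from $t$ to the nearest integer. The Euclidean, sum and maximum norms are $|w|$, $|w|_1$ and $|w|_\infty$, and $\mathbf 1$ is the vector of ones.

To allow for continuous variables and later rounds, we use a more general form of cut. Let $\sigma_1,\sigma_2,\dots$ be finitely many affine functions that are non-negative at all solutions. Suppose that the row implies the identity

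$$(1)\qquad Ax+\sum_l g_l\sigma_l=b+\lambda y,$$

where $A$ is a real $d\times k$ matrix with columns $A_j$, $g_l,b\in\mathbb R^d$ and $\lambda\in\mathbb Z^d$. If $\pi(\theta g_l)\le\gamma_l\theta$ for all $\theta\ge0$, we call

$$(2)\qquad \sum_j\pi(A_j)x_j+\sum_l\gamma_l\sigma_l\ge\pi(b)$$

a *cut of $\pi$*. By subadditivity, (2) holds at every point, integer or not, at which all $\sigma_l\ge0$ and

$$(3)\qquad \pi(Ax-\lambda y)\le\sum_j\pi(A_j)x_j .$$

In particular it holds at all solutions. The cuts of the Introduction have $A_j=\lambda u_j$, $b=\lambda u_0$ and no $\sigma_l$.

### I.B. Disjunctions

Write $u=(u_1,\dots,u_k)$. We discard the case $u=0$, which has probability $D^{-k}$. The lattice

$$\Lambda=\{x\in\mathbb Z^k:u\cdot x\in\mathbb Z\}$$

has determinant $D$, and its dual is $\Lambda^*=\mathbb Z^k+\mathbb Zu$. The integer vectors $x$ satisfying the row form a coset $x^0+\Lambda$.

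For real $x$ put $y=u\cdot x-u_0$. An integer form $p\cdot x+Qy$ then has linear part $w=p+Qu\in\Lambda^*$, and it takes an integer value exactly when $w\cdot(x-x^0)\in\mathbb Z$. For a subgroup $\Xi$ of $\Lambda^*$ we therefore define

$$Z(\Xi)=\{x\in\mathbb R^k: w\cdot(x-x^0)\in\mathbb Z\text{ for all }w\in\Xi\}.$$

For an integer $r$ let

$$X_m(r)=\bigcap_{\operatorname{rank}\Xi\le m}\overline{\operatorname{conv}}\,\{x\in Z(\Xi):x\ge r\mathbf 1\},\qquad z_m(r)=\min_{x\in X_m(r)}c\cdot x .$$

Thus $z_m=z_m(0)$. Since $D\mathbb Z^k\subset\Lambda$, each of these hulls is closed under the addition of non-negative vectors.

Suppose $\Xi$ is generated by $w=p+Qu$, and let $f$ be the fractional part of $Qu_0$. If $f=0$, the hull for $r=0$ is the whole orthant. Otherwise it is cut from the orthant by

$$\sum_j\max\Big\{\frac{w_j}{f},\frac{-w_j}{1-f}\Big\}x_j\ge1 .$$

Minimizing each coefficient over $p_j$ gives the mixed integer cut of $Q$ times the row. This justifies the description of $z_1$ given above, and it shows that $z(1,2)\ge z_1$.

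### I.C. Three Lemmas

Unless stated otherwise, the hypotheses of the Main Theorem are in force. Put

$$\kappa=k/\epsilon,\qquad R=D^{1/k},\qquad h=\lfloor R/\kappa^6\rfloor,\qquad T=\kappa^8/R .$$

Then $\kappa\ge10k\ge20$, $R\ge\kappa^{70}$ and $\kappa^2/2\le hT\le\kappa^2$. The number $R$ is the scale of the optimal solution, and $h$ is the displacement that we can afford to ignore.

A vector is *short* if its Euclidean length is at most $T$. We write $\Xi_0$ for the subgroup generated by the short vectors of $\Xi$.

**Lemma I.1** *Every point of $Z(\Xi_0)$ is within distance $h$ of $Z(\Xi)$.*

Proof: Håstad [16] proved the following. If a point $\xi\in\mathbb R^n$ is at distance $\Delta$ from a lattice of rank $n$, then some non-zero vector $w$ of the dual lattice has $\|w\cdot\xi\|\ge|w|\Delta/(6n^2+1)$.

Let $x\in Z(\Xi_0)$. Apply this result in the span of $\Xi$, to the lattice dual to $\Xi$ and the orthogonal projection of $x-x^0$. If $x$ is farther than $h$ from $Z(\Xi)$, we obtain $w\in\Xi$ with

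$$\tfrac12\ge\|w\cdot(x-x^0)\|>|w|h/(6n^2+1)>0 .$$

Since $n\le k+1$ and $hT\ge50k^2$, the vector $w$ is short. This contradicts $x\in Z(\Xi_0)$. ∎

Moving the orthant slightly can change a bound a great deal. The next lemma shows that it does so for few right-hand sides.

**Lemma I.2** *Let $r=2h$ or $r=-2h$. With probability at least $1-\epsilon/10$,*
$$|z_m(r)-z_m|\le20\kappa h .$$

Proof: Fix $u$. The substitution $x=r\mathbf 1+x'$ replaces $u_0$ by $u_0-r\sum_ju_j$, which is again uniform. Hence $z_m(r)-z_m$ has mean $r\sum_jc_j$. Since $z_m(r)$ is non-decreasing in $r$, this difference has constant sign, so its absolute value has mean at most $2hk$. Markov's inequality completes the proof. ∎

**Lemma I.3** *Each of the following has probability at least $1-\epsilon/10$.*

*(i) $\epsilon z_1\ge100\kappa h$.*

*(ii) There is a solution with all $x_j\le\kappa R$.*

Proof: By Minkowski's theorem, $\Lambda^*$ contains a vector $w=p+Qu$ with $0<|w|_\infty\le1/R$. It is not an integer vector, so $Qu_0$ is uniform in $G_D$. Therefore $\|Qu_0\|\ge\epsilon/30$ except with probability at most $\epsilon/15+1/D$. In that case every $x\ge0$ with $w\cdot x\equiv Qu_0\pmod 1$ has $|x|_1\ge\epsilon R/30$. Thus

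$$\epsilon z_1\ge\epsilon^3R/30\ge100R/\kappa^5\ge100\kappa h .$$

For (ii), the box $[0,\kappa R]^k$ has at least $\kappa^kD$ integer points, and they are distinct modulo $D$. Each is a solution with probability $1/D$, and these events are pairwise independent. By Chebyshev's inequality, the probability that none occurs is at most $\kappa^{-k}$. ∎

## II. Functions with Few Pieces

### II.A. The Disjunction Given by One Piece

The first lemma involves no randomness. It shows that the inequality I(3), which is evident at non-negative integer points, extends along a linear subspace.

**Lemma II.1** *Let $\pi$ be a $d$-row function with at most $N$ pieces, $A$ a real $d\times k$ matrix and $M$ a positive integer. There is a set $S\subset\mathbb Z^k\times\mathbb Z^d$ of at least $(M+1)^k/N$ points, whose first components are distinct and lie in $[0,M]^k$, with the following property. If $L$ is the real span of $S-S$, then*

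$$(1)\qquad\pi(Ax-v)\le\sum_j\pi(A_j)x_j$$

*whenever $(x,v)\in\mathbb Z^{k+d}+L$ and $x\ge(k+d)M\mathbf 1$.*

Proof: For each integer $x\in[0,M]^k$ choose an integer vector $v$ such that $Ax-v$ lies in one of the pieces. Let $S$ consist of the pairs $(x,v)$ assigned to the piece that is used most often.

Let $\Gamma$ be the set of all real pairs satisfying (1). By subadditivity and periodicity, $\Gamma$ is closed under addition and contains every integer pair with $x\ge0$. In particular it contains $S$. Both sides of (1) are affine on the convex hull of $S$, so $\Gamma$ contains this hull.

Choose $P^0,\dots,P^n\in S$ such that the vectors $P^i-P^0$ form a basis of $L$. A point of $\mathbb Z^{k+d}+L$ can be written, with $\zeta$ integer and $0\le\theta_i<1$, as

$$\zeta+\sum_{i=1}^n\theta_i(P^i-P^0)=(\zeta-nP^0)+\sum_{i=1}^n\big(\theta_iP^i+(1-\theta_i)P^0\big).$$

Each term of the last sum lies in $\Gamma$ and has first component at most $M\mathbf 1$. Since $n\le k+d$, the hypothesis on $x$ makes the first component of the integer pair $\zeta-nP^0$ non-negative. That pair lies in $\Gamma$ as well, and hence so does the total. ∎

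### II.B. Short Vectors of a Random Row

**Lemma II.2** *Let $t$ be uniform in $G$, where $G$ is $G_D$ or $\mathbb R/\mathbb Z$. Let $\beta\in\mathbb Z^n$, $n\le k$. Suppose that no integer vector $\nu$ with $0<|\nu|_1<1/T$ has $(\nu\cdot\beta)G=0$. Then the probability that $\|\beta_it\|\le T$ for all $i$ is at most $(10nT)^n$.*

Proof: Let $H=\lfloor1/(2nT)\rfloor$, so that $H\ge1/(4nT)$. The Fejér kernel $F_H$ is a non-negative trigonometric polynomial of period 1, with constant term 1 and degree less than $H$. It is at least $2H/5$ within distance $1/(2H)$ of an integer.

In the expansion of $\prod_iF_H(\beta_it)$, the hypothesis makes every term except the constant one average to zero. So the product has mean 1. On the event in question it is at least $(2H/5)^n\ge(10nT)^{-n}$. ∎

**Lemma II.3** *Let $2\le n\le k$ and $\delta=\kappa^{-10k}D^{-1/n}$. With probability at least $1-\epsilon/10$, the vector $u$ has the following property. If the rows of $W$ are $n$ linearly independent short vectors of $\Lambda^*$, and $x$ is an integer vector with $0<|x|_\infty\le h$, then $|Wx|_\infty>\delta$.*

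Proof: The probability that some such $x$ lies in $\Lambda$ is at most $(3h)^k/D\le9\kappa^{-12}$. Suppose that this does not happen, and that $W$ and $x$ violate the conclusion.

The integer $Du\cdot x$ then has an inverse $g$ modulo $D$. Write the rows of $W$ as $w_i=p_i+Q_iu$, and put $\beta=DWx$. This is an integer vector with $|\beta|_\infty\le\delta D$ and $g\beta_i\equiv Q_i\pmod D$. Hence

$$(2)\qquad w_i\equiv\beta_i\,gu\pmod{\mathbb Z^k}.$$

Suppose $\nu\cdot\beta\equiv0\pmod D$ for an integer vector with $0<|\nu|_1<1/T$. By (2), $\sum_i\nu_iw_i$ is an integer vector of length less than 1. It is therefore zero, contrary to independence. So $\beta$ satisfies the hypothesis of Lemma II.2, and in particular $\beta\neq0$.

Now fix $g$ and such a $\beta$. The numbers $gu_j$ are independent and uniform in $G_D$. By Lemma II.2, short vectors satisfying (2) exist with probability at most $(10nT)^{nk}$. There are fewer than $D$ choices of $g$ and at most $(3\delta D)^n$ choices of $\beta\ne0$. The total probability is at most

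$$D(3\delta D)^n(10nT)^{nk}=\big(3\kappa^{-10k}(10n\kappa^8)^k\big)^n\le(3\kappa^{-k})^n\le9\kappa^{-4}.$$

The two failure probabilities sum to less than $\epsilon/10$. ∎

### II.C. The Upper Bound

**Theorem II.4** *Let $d\le m<k$, and let $u$ have the property of Lemma II.3 for $n=m+1$. Let $\pi$ be a $d$-row function with at most $N\le D^{1-d/(m+1)}/K$ pieces, and let $A$ and $\lambda$ be arbitrary. Then $\Lambda^*$ has a subgroup $\Xi_0$ of rank at most $m$ such that every $x\in Z(\Xi_0)$ with $x\ge2h\mathbf 1$ is within distance $h$ of a point at which* I(3) *holds.*

Proof: Apply Lemma II.1 with $M=\lfloor h/(2k)\rfloor$. Then $(k+d)M\le h$ and $M+1>R/\kappa^7$, so

$$(3)\qquad|S|>\kappa^{-7k}D/N .$$

Define

$$\Xi=\{p+(q\cdot\lambda)u:\ (p,q)\in\mathbb Z^{k+d}\cap L^\perp\}.$$

Since $L$ is a rational subspace, $(x,v)$ belongs to $\mathbb Z^{k+d}+L$ exactly when $p\cdot x+q\cdot v$ is an integer for all these $(p,q)$. Taking $v=\lambda y$, we see that I(3) holds at every $x\in Z(\Xi)$ with $x\ge h\mathbf 1$. By Lemma I.1, it remains to show that $\Xi_0$ has rank at most $m$.

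Suppose instead that $\Xi$ contains $n=m+1$ independent short vectors $w_i=p_i+(q_i\cdot\lambda)u$, and let $W$ have these rows. For $(x,v)\in S$,

$$w_i\cdot x=(p_i\cdot x+q_i\cdot v)+q_i\cdot\big((u\cdot x)\lambda-v\big).$$

The first term is constant on $S$. The second is a linear function of a vector in $\mathbb R^d$ that does not depend on $i$. So the points $Wx$, for $(x,v)\in S$, lie in an affine subspace of dimension at most $d$.

In the maximum norm, the distance between two of these points exceeds $\delta$, by Lemma II.3, and is at most $T\sqrt kM\le\kappa^2$. Comparing volumes of balls within the subspace gives

$$|S|\le(1+2\kappa^2/\delta)^d\le\kappa^{12dk}D^{d/n}.$$

Together with (3), this yields $N>\kappa^{-19dk}D^{1-d/n}$, a contradiction. ∎

*Proof of part (a) of the Main Theorem.* For $m=k$ there is nothing to prove, since $z_k=z^*$. Let $m<k$, and assume the conclusions of Lemmas I.2, I.3(i) and II.3.

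Consider one of the cuts defining $z(d,N)$, and its group $\Xi_0$ from Theorem II.4. The cut has non-negative coefficients. It therefore holds at $x+h\mathbf 1$ for every $x\in Z(\Xi_0)$ with $x\ge2h\mathbf 1$, and hence for every $x\in X_m(2h)$. This is true of each cut, so

$$z(d,N)\le z_m(2h)+kh\le z_m+21\kappa h\le(1+\epsilon)z_m .\qquad∎$$

## III. Construction of Functions

### III.A. A Small Subtorus

A cyclic subgroup of order $D$ in an $n$-dimensional torus always lies on a closed line of length $O(D^{1-1/n})$. The next lemma gives this fact for subtori of any dimension.

**Lemma III.1** *Let $d\le n$, and let $Q\in\mathbb Z^n$ be non-zero modulo $D$. There is a rational subspace $V\subset\mathbb R^n$ of dimension $d$ such that the lattice $V\cap\mathbb Z^n$ contains a vector congruent to $Q$ modulo $D$ and has determinant at most $n^{d/2}D^{1-d/n}$.*

Proof: The lattice $\mathcal L=D\mathbb Z^n+\mathbb ZQ$ has determinant $D^{n-1}$. By Minkowski's second theorem, the product of its successive minima in the maximum norm is at most $D^{n-1}$. Let $V$ be spanned by independent vectors attaining the first $d$ minima. Then

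$$\det(\mathcal L\cap V)\le n^{d/2}D^{d(n-1)/n}.$$

The first of these vectors has norm less than $D$, so it is congruent to a non-zero multiple of $Q$. As $D$ is prime, some multiple of it is congruent to $Q$. It also follows that $D(V\cap\mathbb Z^n)$ has index $D$ in $\mathcal L\cap V$. Thus $D^d\det(V\cap\mathbb Z^n)=D\det(\mathcal L\cap V)$, which gives the bound. ∎

### III.B. The Lower Bound

**Theorem III.2** *Suppose that there is a solution with all $x_j\le\kappa R$. Let $\Xi$ have rank at most $m$, where $d\le m\le k$. Let $\rho\ge0$ with $|\rho|_1=1$, and suppose that $\rho\cdot x\ge\rho_0$ for all $x\in Z(\Xi)$ with $x\ge-2h\mathbf 1$. Then there are a continuous $d$-row function with at most $KD^{1-d/m}$ pieces and a multiplier $\lambda$ whose cut implies, for $x\ge0$,*

$$(1)\qquad\rho\cdot x+\kappa^{-10}|x|_1\ge\rho_0-h .$$

Proof: The given solution shows that $\rho_0\le\kappa R$. We may assume $\rho_0>h$, since otherwise (1) is trivial. By Lemma I.1,

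$$(2)\qquad\rho\cdot x\ge\rho_0-h\quad\text{for all }x\in Z(\Xi_0)\text{ with }x\ge-h\mathbf 1 .$$

The origin violates this inequality, so $\Xi_0$ has rank $n\ge1$. It contains $n$ independent short vectors, and therefore has a basis of vectors of length at most $nT<1$. Let $W$ have these basis vectors as rows. There is a vector $Q\in\mathbb Z^n$, non-zero modulo $D$, such that modulo $\mathbb Z^n$ the columns of $W$ are $Qu_j$ and $Wx^0$ is $Qu_0$.

*An $n$-row function.* Define

$$\gamma(x)=\sum_j\max\{(\rho_j+\kappa^{-10})x_j,\ -\kappa^8x_j\},$$

$$\psi(\xi)=\min\{\gamma(x):x\in\mathbb R^k,\ Wx=\xi\},$$

$$F(\xi)=\min\Big\{\kappa R,\ \min_{\nu\in\mathbb Z^n}\psi(\xi+\nu)\Big\}.$$

The function $\psi$ is the gauge of a polytope with at most $2k$ vertices and with the origin in its interior. So it is the maximum of at most $4^k$ linear functions, and $F$ is a continuous $n$-row function. Taking unit vectors for $x$ gives $F(Qu_j)\le\rho_j+\kappa^{-10}$.

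If $Wx\equiv Qu_0$, then $x\in Z(\Xi_0)$. Either some $x_j<-h$, and then $\gamma(x)\ge\kappa^8h\ge\kappa R$, or (2) gives $\gamma(x)\ge\rho\cdot x\ge\rho_0-h$. Hence $F(Qu_0)\ge\rho_0-h$, and the cut of $F$ with multiplier $Q$ implies (1).

*Reduction to $d$ rows.* Suppose first that $n\ge d$. Take $V$ from Lemma III.1, and let the columns of $B$ be a basis of $V\cap\mathbb Z^n$. Choose $\lambda\in\mathbb Z^d$ with $B\lambda\equiv Q\pmod D$, and put

$$\pi(\xi)=F(B\xi).$$

This is a continuous $d$-row function. Since $Du_j$ is an integer, $\pi(\lambda u_j)=F(Qu_j)$ for $j=0,\dots,k$. So $\pi$ gives the same cut as $F$.

*The number of pieces.* Take a maximal set of points at mutual distance at least $1/2$ in the torus $V/(V\cap\mathbb Z^n)$. The open balls of radius $1/4$ about them are embedded and disjoint, and each has volume at least $(2\sqrt d)^{-d}$. The Voronoi cells of these points therefore divide the torus into at most

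$$(2\sqrt d)^dn^{d/2}D^{1-d/n}\le(2k)^dD^{1-d/m}$$

convex polytopes of diameter at most 1.

If $\gamma(x)<\kappa R$, then $|x|_1<\kappa^{11}R$, and so $|Wx|_\infty<k\kappa^{19}\le\kappa^{20}/10$. On one cell, then, at most $\kappa^{20k}$ vectors $\nu$ matter in the definition of $F$. There $F$ is formed by minima and maxima from at most $\kappa^{21k}$ affine functions. The hyperplanes on which two of these agree cut the cell into at most $\kappa^{42dk}$ convex parts, and $F$ is affine on each part. The total is less than $KD^{1-d/m}$.

If $n<d$, the same count applies to $F$ itself with $V=\mathbb R^n$. We then regard $F$ as a $d$-row function that ignores $d-n$ of its arguments. ∎

*Proof of part (b) of the Main Theorem.* Assume the conclusions of Lemmas I.2 and I.3. Let $x\geq 0$ minimize $c\cdot x$ subject to the cuts of all continuous $d$-row functions with at most $N$ pieces. Then $c\cdot x\le z^*\le k\kappa R$. Hence $|x|_1\le\kappa^2R$ and $\kappa^{-10}|x|_1\le h$.

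Each hull in the definition of $X_m(-2h)$ is described by inequalities $\rho\cdot x\ge\rho_0$ of the kind in Theorem III.2. By (1), the point $x+2h\mathbf 1$ satisfies all of them. Therefore

$$z(d,N)\ge c\cdot x\ge z_m(-2h)-2kh\ge z_m-22\kappa h\ge(1-\epsilon)z_m .\qquad∎$$

## IV. The Size of the Gains

### IV.A. Every Step Is a Gain

**Theorem IV.1** *Fix $1\le m<k$ and positive costs $c$. There is a $\delta>0$ such that, for all large primes $D$, the probability that $z_{m+1}>(1+\delta)z_m$ is at least $\delta$.*

Proof: We construct a configuration in which the two bounds differ, and show that nearby configurations have positive probability.

Let $n=m+1$, and define affine functions on $\mathbb R^n$ by

$$\beta_0=\tfrac23\xi_1,\qquad\beta_j=\frac{\xi_j}{3(n-1)}\quad(2\le j\le n),\qquad\beta_1=1-\beta_0-\sum_{j\ge2}\beta_j .$$

The simplex $\Delta=\{\xi:\beta_0,\dots,\beta_n\ge0\}$ has no integer point in its interior. Each facet has one in its relative interior, namely one of $\mathbf 1,\mathbf 1-e_1,\dots,\mathbf 1-e_n$. Every direction is transversal to some facet, so in every direction some line through an integer point meets the interior of $\Delta$. By compactness of the sphere of directions, the meeting points can be chosen in one compact subset $E$ of the interior.

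The relative interior of the facet $\beta_0=0$ contains the $n$ affinely independent integer points $\mathbf 1-e_1$ and $\mathbf 1-e_1+e_j$, $j\ge2$. Let $\bar\xi$ be their centroid. Let $\Phi$ consist of these points together with $\mathbf 1-2e_1$, at which $\beta_0<0$ and the other $\beta_j$ are positive. For each $\xi\in E$, the point $\bar\xi$ is interior to $\operatorname{conv}(\Phi\cup\{\xi\})$. Since $E$ is compact, some point $\xi^*$ with $\beta_0(\xi^*)=4\theta>0$ lies in all these hulls.

Define an affine bijection $g$ of $\mathbb R^k$ by $g(\xi)=x$, where

$$c_jx_j=\beta_j(\xi_1,\dots,\xi_n)-\eta\quad(j\le n),\qquad c_jx_j=\xi_j+\eta\quad(j>n).$$

Identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}$. For small $\eta>0$ the following hold.

1. The set $g(E\cup\Phi)$ lies in the open positive orthant.
2. $c\cdot g(\xi^*)<1-3\theta$.
3. The map $g^{-1}$ sends $\{x\ge0:c\cdot x\le1-\theta\}$ into $(\operatorname{int}\Delta)\times\mathbb R^{k-n}$.

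These properties persist for all affine maps $g'$ near $g$.

Suppose that $x^0+\Lambda=t\,g'(\mathbb Z^k)$ for such a $g'$ and some $t>0$. Requiring the first $n$ coordinates of $(tg')^{-1}(x)$ to be integer is a disjunction of rank $n$, so property 3 gives $z_n\ge t(1-\theta)$. A disjunction of rank at most $m$ is constant along some direction of $\mathbb R^n$. It therefore admits the images of $\Phi$ and of some point of $E$. By properties 1 and 2, $z_m<t(1-3\theta)$.

Goldstein and Mayer [17] proved that the sublattices of index $D$ in $\mathbb Z^k$, scaled to determinant 1, become equidistributed for the invariant probability measure on lattices as $D\to\infty$. Our $\Lambda$ is uniform among these sublattices, and the invariant measure is positive on non-empty open sets. Put $t=R/|\det g|^{1/k}$. With probability bounded away from zero, $\Lambda/t$ has a basis within any prescribed distance of the linear part of $g$.

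Given such a $\Lambda$, the coset of $x^0$ is uniform among the $D$ cosets. The integer points within a small fixed multiple of $R$ of $t\,g(0)$ are distinct modulo $\Lambda$, and their number is at least a fixed multiple of $D$. So the required $g'$ exists with probability bounded away from zero. ∎

For fixed $k$, the thresholds of the Main Theorem are therefore exact up to constant factors.

### IV.B. Many Columns and Many Rounds

**Lemma IV.2** *Assume only that $k\ge2$, that $D$ is prime and that $R\ge\max\{15,k\}$. With probability at least $1-2^{1-k}$, every solution has $|x|_1>kR/10$, and every non-zero $w\in\Lambda^*$ has $|w|_1>k/(20R)$.*

Proof: We use $k!\ge(k/3)^k$. The number of integer $x\ge0$ with $|x|_1\le kR/10$ is at most

$$(1)\qquad(kR/10+k)^k/k!\le(0.3R+3)^k\le(R/2)^k .$$

Each is a solution with probability $R^{-k}$.

If $0<|w|_1\le k/(20R)$, then $Dw$ is an integer vector that is non-zero modulo $D$. By comparison with the volume of a cross-polytope, there are at most $(0.3D/R+3)^k\le(D/2R)^k$ candidates for it. Each is congruent to a multiple of $Du$ with probability at most $D^{1-k}$. So each of the two assertions fails with probability at most $2^{-k}$. ∎

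Let $Y_0$ be the non-negative orthant. Let $Y_{t+1}$ consist of the points of $Y_t$ that satisfy every cut I(2) in which $\pi$ is a $d$-row function with at most $N$ pieces and the $\sigma_l$ are non-negative on $Y_t$. Thus each round may combine earlier cuts with arbitrary real multipliers, their slacks being treated as continuous variables.

**Theorem IV.3** *There is an absolute constant $C$ such that, under the hypotheses of part (a) of the Main Theorem with $c=\mathbf 1$ and $m<k$, with probability at least $1-\epsilon-2^{1-k}$,*

$$\min_{x\in Y_t}c\cdot x\le\frac{Cm^2t}{k}\,z^*\qquad\text{for all }t\ge 0 .$$

Proof: Assume the conclusions of Lemmas II.3 and IV.2. By the flatness theorem of Kannan and Lovász [18], there is an absolute constant $C_0$ such that a convex body in $\mathbb R^n$ contains an integer point if its width exceeds $C_0n^2$ for every non-zero integer linear form. Put $\tau=20C_0m^2R/k$.

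We claim that if $Y_t$ contains all $x\ge a\mathbf 1$, where $a\ge0$, then $Y_{t+1}$ contains all $x\ge(a+\tau+3h)\mathbf 1$.

Consider one cut, with its group $\Xi_0$ from Theorem II.4. Let the rows of $W$ be a basis of $\Xi_0$. The image under $W$ of a cube of side $\tau$ has width $\tau|\nu W|_1>C_0m^2$ for each integer row vector $\nu\ne0$. So $Z(\Xi_0)$ meets the cube $[a+2h,a+2h+\tau]^k$. This is also true, trivially, if $\Xi_0=0$.

By Theorem II.4, I(3) holds at some point of $[a+h,a+3h+\tau]^k$. That point lies in $Y_t$, so it satisfies the cut. The cut is valid for all solutions, so it has non-negative coefficients when written in terms of $x$. The claim follows.

By induction the minimum over $Y_t$ is at most $tk(\tau+3h)\le t(20C_0m^2+1)R$, while $z^*>kR/10$. ∎

For one-row functions with $D^\alpha$ pieces, $\alpha<1$ fixed, we may take $m=\lfloor1/(1-\alpha)\rfloor$. If $k\to\infty$ with $k\log k=o(\log D)$, a number of rounds proportional to $k$ is then needed to close half of the gap.

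We can now see why $k$ must be restricted. For $z>0$ and $P>0$ consider the two-slope fill-in of [1], truncated at height $z$:

$$(2)\qquad\pi(t)=\min\Big\{z,\ \min_{x\in\mathbb Z^k,\ x\ge0}\big(c\cdot x+P\|t-u\cdot x\|\big)\Big\}.$$

This is a one-row function with $\pi(u_j)\le c_j$. All its V-shaped parts have the same two slopes, so it has at most three pieces for each $x$ with $c\cdot x\le z$.

Take $c=\mathbf 1$, $k^k\le D\le2k^k$, $z=k^{1.4}$ and $P=zD$, and let $k\to\infty$. By Lemma IV.2, with high probability $z^*>z$, so (2) gives the bound $z$. It has at most $3(3k^{0.4}+3)^k=D^{0.4+o(1)}$ pieces. The same lemma and the formula in I.B show that $(20R/k)\mathbf 1$ satisfies every mixed integer cut, so $z_1\le20R\le40k$. In this range, far fewer than $\sqrt D$ pieces improve on $z_1$ by an unbounded factor.

## V. The Mixed Problem

We turn to the problem called $P^+_-(U,u_0)$ in [1], with real coefficients:

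$$(1)\qquad z^*=\min\ c\cdot x+P(s^++s^-),\qquad u\cdot x+s^+-s^-=u_0+y .$$

Here $x\ge0$ and $y$ are integer, and $s^+,s^-\ge0$ are continuous. There is no determinant now. The scale is set by the cost $P$, and we define $R$ by $P=R^{k+1}$.

A one-row function and an integer $\lambda$ give the cut I(2) with $A_j=\lambda u_j$ and $b=\lambda u_0$, the variables $s^\pm$ having columns $\pm\lambda$. Let $z(N)$ be the bound given by all these cuts for functions with at most $N$ pieces. Let $z_1$ be the bound given by the mixed integer cuts of all integer multiples of the row.

**Theorem V.1** *Let $k\ge2$, $0<\epsilon\le1/10$ and $\epsilon\le c_j\le1$. Put $K=(k/\epsilon)^{70k}$ and suppose $R^k\ge K$. Let $u_0,\dots,u_k$ be independent and uniform in $[0,1)$.*

*(a) If $2\le N\le R^k/K$, then $z_1\le z(N)\le(1+\epsilon)z_1$ with probability at least $1-\epsilon$.*

*(b) If $N\ge KR^k$, then $z(N)=z^*$ with probability at least $1-\epsilon$.*

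*(c) If $c=\mathbf 1$, then $z_1\le400z^*/k$ with probability at least $1-k2^{-k}$.*

Proof: Define $\kappa,h,T$ from $R$ as in I.C. In the coordinates $(x,P(s^+-s^-))$, the linear parts of the integer forms $p\cdot x+Qy$ make up the lattice

$$\Lambda^*=\{(p+Qu,\ Q/P)\}\subset\mathbb R^{k+1},$$

which has determinant $R^{-(k+1)}$. Define $Z(\Xi)$ by the integrality of the forms in $\Xi$. Define $X_1(r)$ and $z_1(r)$ with the constraints $x\ge r\mathbf 1$ and $s^\pm\ge0$. The identification $z_1(0)=z_1$ in I.B, and Lemmas I.1, I.2 and I.3(i), hold with the same proofs. A non-zero short vector of $\Lambda^*$ has $0<|Q|\le\kappa^8R^k$ and $\|Qu_j\|\le T$ for all $j\ge1$.

(a) Put $M=\lfloor N^{1/k}\rfloor$, so that $(M+1)^k>N$ and $2kM\le h$. We exclude three events.

*First event: some non-zero short vector has $|Q|\le\kappa^{-10k}R^k$.* Its probability is at most $\kappa^{-10k}R^k(2T)^k\le\kappa^{-k}$.

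*Second event: two independent short vectors have values $Q_1,Q_2$ with a common divisor greater than $\kappa^{28k}$.* The number of possible pairs is at most

$$\sum_{g>\kappa^{28k}}(2\kappa^8R^k/g)^2\le8\kappa^{16-28k}R^{2k}.$$

An integer relation $\nu_1Q_1+\nu_2Q_2=0$ with $0<|\nu|_1<1/T$ would make the same combination of the two vectors an integer vector of length less than 1, contrary to independence. So Lemma II.2 applies, and each pair occurs with probability at most $(20T)^{2k}\le\kappa^{18k}R^{-2k}$. The event has probability at most $8\kappa^{-2k}$.

*Third event: $\|\lambda u\cdot x\|\le\kappa^{39k}R^{-k}$ for some integer $\lambda$ with $1\le\lambda\le\kappa^{28k}$ and some integer $x$ with $0<|x|_\infty\le M$.* Its probability is at most $2\kappa^{67k}(3M)^kR^{-k}\le\kappa^{-2k}$.

The three probabilities sum to less than $\epsilon/10$. Assume that none of the events occurs.

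Given a cut, form $S$ and $L$ by Lemma II.1. Let $\Xi$ consist of the forms $p\cdot x+q\lambda y$ with $(p,q)\in\mathbb Z^{k+1}\cap L^\perp$. As in Theorem II.4, the cut holds on $Z(\Xi)$ wherever $x\ge h\mathbf 1$ and $s^\pm\ge0$.

We claim that $\Xi_0$ has rank at most 1. Suppose $\Xi$ contains two independent short vectors. Their values $Q$ are non-zero multiples of $\lambda$, so $0<|\lambda|\le\kappa^{28k}$. For either vector, $Q=q\lambda$ with $|q|>\kappa^{-38k}R^k$.

The set $S$ has at least two points. Let $(x,v)$ be their difference. Then $0<|x|_\infty\le M$ and $p\cdot x+qv=0$, so

$$|q|\,|\lambda u\cdot x-v|=|(p+Qu)\cdot x|\le T\sqrt kM\le\kappa^2 .$$

This implies the third event, and the claim is proved.

By Lemma I.1, a point of $Z(\Xi_0)$ can be moved into $Z(\Xi)$ by changing each $x_j$ by at most $h$ and increasing one of $s^\pm$ by at most $h/P$. The cuts have non-negative coefficients, so they all hold on $X_1(2h)+(h\mathbf 1,h/P,h/P)$. With Lemmas I.2 and I.3(i), this gives

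$$z(N)\le z_1(2h)+(k+2)h\le z_1+21\kappa h\le(1+\epsilon)z_1 .$$

(b) For distinct integer $x$, the events $\|u_0-u\cdot x\|\le R^{-k}/2$ are pairwise independent, and each has probability $R^{-k}$. As in Lemma I.3(ii), with probability at least $1-\kappa^{-k}$ one of them occurs with $x\in[0,\kappa R]^k$. Then $z^*\le\kappa^2R$.

The function IV(2) with $z=z^*$ then has at most $3(\kappa^3R)^k\le KR^k$ pieces. It satisfies $\pi(u_j)\le c_j$, $\pi(u_0)=z^*$ and $\pi(\pm\theta)\le P\theta$ for $\theta\ge0$. Its cut with $\lambda=1$ gives the bound $z^*$.

(c) By IV(1), the probability that $z^*\le kR/10$ is at most

$$(R/2)^k\cdot\frac{2kR}{10P}=\frac k5\,2^{-k}.$$

The probability that $\sum_{j\ge1}\|Qu_j\|\le k/(20R)$ for some integer $Q$ with $1\le Q\le kR^k/20$ is at most

$$\frac{kR^k}{20}\cdot\frac{(k/10R)^k}{k!}\le\frac k{20}(0.3)^k .$$

Suppose that neither happens. In the mixed integer cut of $Q$ times the row, the coefficient of $x_j$ is at least $\|Qu_j\|$, and those of $s^\pm$ are at least $|Q|$. So the point with $x_j=Ps^+=Ps^-=20R/k$ satisfies all these cuts. Its cost is at most $40R$, while $z^*>kR/10$. ∎

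The difference between the pure and mixed problems comes from Lemma III.1. In the pure problem a multiplier matters only modulo $D$, and this freedom lets several good multipliers be written as small multiples of a single one. Continuous variables remove the freedom, because their coefficients grow with the multiplier itself.
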